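\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\title{A Short Proof of Local Convergence\\ for Silhouette-Weighted $k$-means}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Instance weighting lets $k$-means discount unreliable points, but it makes each centroid update depend on weights that are themselves changing. Semoglou, Likas and Pavlopoulos proved that their method \textsc{K-Sil}, which combines silhouette weights with an adaptive temperature, converges near a well-separated configuration. Their proof uses four lemmas, including an operator-norm bound for the Jacobian of softmax. We give a self-contained proof of about one page that needs no estimate on softmax vectors. It rests on one identity: along any direction, a weighted centroid is a scaled hyperbolic tangent of half the log-ratio of two positive sums. The proof gives the whole theorem, with a smaller contraction factor and without one of the original assumptions.
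\end{abstract}

\section{Introduction}\label{sec:intro}

In ordinary $k$-means, the centroids stop moving as soon as the labels stop changing. This fails for variants whose weights depend on the centroids. In \textsc{K-Sil}, due to Semoglou, Likas and Pavlopoulos~\cite{ksil}, the centroids determine silhouette scores, the scores adjust a temperature, and the two together determine the weights for the next centroids. Convergence therefore needs a proof even when the partition is fixed.

Theorem~1 of~\cite{ksil} shows that, for separated clusters and a sufficiently small temperature, the centroid steps shrink geometrically. Its proof normalizes the weights to probability vectors, bounds the $\ell_1$ change of these vectors by multivariable calculus, and transfers that bound to the centroids twice, once for the scores and once for the temperature. Yet the conclusion concerns only the length of one displacement per cluster. This raises a question:

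\medskip
\noindent\textit{Can the length of a centroid step be bounded directly from the unnormalized weights?}
\medskip

It can. Project a cluster onto the direction in which its centroid moves, so that its points fall in an interval. The projected centroid is determined by the ratio of two sums, the weighted distances of the points to the two ends of the interval. Both sums have nonnegative terms, so neither can change by a larger factor than the weights do. This observation (Lemma~L.1) reduces the theorem to comparing the weight of a single point at two consecutive iterations.

We recall the iteration in \S\ref{sec:method} and state the results in \S\ref{sec:theory}. Appendix~\ref{app:theory} contains the complete proof, which invokes no result from the literature.

\section{Related work}\label{sec:related}

\noindent\textbf{Silhouette-weighted clustering.}

\noindent
\textsc{K-Sil} uses a centroid-based version~\cite{wang} of Rousseeuw's silhouette~\cite{rousseeuw}. The algorithm, the assumptions and the convergence theorem come from~\cite{ksil}, which contains the only earlier proof known to us. We keep its plan of contracting successive steps. We also keep, and prove again, two of its elementary estimates: the margin that fixes the labels, and the constant $5/(9r)$ for the change in a score.

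\medskip
\noindent\textbf{Sensitivity of softmax.}

\noindent
The longest lemma proof in~\cite{ksil} is that of
$\|\mathrm{softmax}(u)-\mathrm{softmax}(u')\|_1\le\|u-u'\|_\infty$.
Other proofs of this inequality are available. Kang and Guo~\cite[Appendix~A.6]{kang} give a short one that bounds the Jacobian by a mean absolute deviation and then integrates. Cohen and Fausti~\cite[Theorem~5.1]{cohen} obtain a sharp nonlinear form by convex optimization, and Wu and Xu~\cite[Appendix~B.1]{wu} reach that form through a one-variable maximization. Each of these results implies our Lemma~L.1, so we do not claim its inequality as new.

\medskip
\noindent\textbf{Ratios of positive sums.}

\noindent
The idea behind our proof of L.1 is classical. Positive linear maps do not expand Hilbert's projective metric, which is the elementary part of Birkhoff's theorem~\cite{birkhoff}; see also the description of that metric by pairs of positive functionals in~\cite[Proposition~2.3]{cohen}. The $\tanh$ parametrization is the usual log-odds, or Cayley--Klein, coordinate on an interval. Our contribution is to apply this device to the \textsc{K-Sil} centroid itself, and to treat the changes in score and temperature in one comparison.

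\section{Methodology}\label{sec:method}

All definitions in this section are those of~\cite{ksil}.

\subsection{Data and notation}

The data are $x_1,\dots,x_n\in\mathbb{R}^d$, and $\|\cdot\|$ is the Euclidean norm. For centroids $\mu=(\mu_1,\dots,\mu_k)$ with $k\ge2$, the label $c(\mu)(i)$ is the index of the centroid nearest to $x_i$, with ties resolved by a fixed rule. The clusters are $C_j(\mu)=\{i:c(\mu)(i)=j\}$.

\subsection{Silhouette proxy and centroid update}

For $i\in C_j(\mu)$, put
\begin{equation}\label{eq:score}
a_i(\mu)=\|x_i-\mu_j\|,\qquad
b_i(\mu)=\min_{\ell\ne j}\|x_i-\mu_\ell\|,\qquad
s_i(\mu)=1-\frac{a_i(\mu)}{b_i(\mu)}.
\end{equation}
The macro-averaged score and the update $H=(H_1,\dots,H_k)$ at temperature $\tau$ are
\begin{equation}\label{eq:update}
S(\mu)=\frac1k\sum_{j=1}^k\frac{1}{|C_j(\mu)|}\sum_{i\in C_j(\mu)}s_i(\mu),
\qquad
H_j(\mu,\tau)=\frac{\sum_{i\in C_j(\mu)}e^{\tau s_i(\mu)}x_i}{\sum_{i\in C_j(\mu)}e^{\tau s_i(\mu)}}.
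\end{equation}

\subsection{Temperature parameter and iteration}

Fix $\eta,\varepsilon,\tau_{\min}>0$ and initial values $\mu_0,\tau_0$. Write $\mu_t=(\mu_{t,1},\dots,\mu_{t,k})$ for the centroids at time $t$, and set $S_t=S(\mu_t)$ and $S_{-1}=S_0$. For $t\ge0$,
\begin{equation}\label{eq:iteration}
\begin{gathered}
R_t=\max\Big\{-1,\ \frac{S_t-S_{t-1}}{1-S_{t-1}+\varepsilon}\Big\},\\[2pt]
\tau_{t+1}=\mathrm{clip}_{I_t}\big(\tau_te^{\eta R_t}\big),
\qquad
\mu_{t+1}=H(\mu_t,\tau_{t+1}).
\end{gathered}
\end{equation}
Here $\mathrm{clip}_{I_t}$ returns the nearest point of $I_t=[\tau_{\min},\,2M_t\log M_t/(M_t-1)]$, where $M_t$ is the largest cluster size at time $t$. We use only that this interval is determined by the partition.

As in the analysis of~\cite{ksil}, we study the recursion in Eq.~\ref{eq:iteration} for all $t$, without a stopping rule. The implementation also re-seeds clusters with fewer than three points. By part (i) of the theorem, no such cluster appears unless it is present at the start.

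\section{Theoretical Analysis}\label{sec:theory}

\subsection{Local convergence}\label{subsec:local}

\noindent\textbf{Norm.}
Centroid tuples are measured by $\|\mu\|_{\infty,2}=\max_j\|\mu_j\|$, and the step size at time $t\ge1$ is $d_t=\|\mu_t-\mu_{t-1}\|_{\infty,2}$.

\medskip
\noindent
Let $\mu_\star$ be a reference configuration, with labels $c_\star=c(\mu_\star)$ and nonempty clusters $C_j=C_j(\mu_\star)$.

\medskip
\noindent\textbf{A.1 (Separation).}
For some $r>0$, we have $\|x_i-\mu_{\star,j}\|\le r$ whenever $i\in C_j$, and $\|\mu_{\star,j}-\mu_{\star,\ell}\|\ge5r$ whenever $j\ne\ell$. Set $U_\mu=\{\mu:\|\mu-\mu_\star\|_{\infty,2}\le r\}$.

\medskip
\noindent\textbf{A.2 (Temperature and headroom).}
For some $\bar\tau,\alpha>0$, every iterate satisfies $\tau_t\in[\tau_{\min},\bar\tau]$ and $1-S_t+\varepsilon\ge\alpha$.

\medskip
\noindent\textbf{L.1 (Movement of a weighted mean).}
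Let $m$ and $m'$ be the means of the same finitely many points $x_i$ under positive weights $w_i$ and $w_i'$, not necessarily normalized. If the points lie in a closed ball of radius $r$ and $|\log(w_i'/w_i)|\le\delta$ for every $i$, then $\|m'-m\|\le r\delta$.

\medskip
\noindent\textbf{Theorem 1 (Local convergence).}
Suppose that A.1 and A.2 hold, that $\mu_0\in U_\mu$, and that
\[
q:=\frac{5\bar\tau}{9}\Big(1+\frac{\eta}{3\alpha}\Big)<1.
\]
Then:
\begin{itemize}
\item[\textbf{(i)}] $\mu_t\in U_\mu$ and $c(\mu_t)=c_\star$ for every $t\ge0$;
\item[\textbf{(ii)}] $d_{t+1}\le q\,d_t$ for every $t\ge1$;
\item[\textbf{(iii)}] $\mu_t\to\mu_\infty\in U_\mu$, \ $S_t\to S(\mu_\infty)$, and $\tau_t\to\tau_\infty\in[\tau_{\min},\bar\tau]$.
\end{itemize}

\noindent
This statement contains Theorem~1 of~\cite{ksil}. That theorem assumes in addition that the fraction in Eq.~\ref{eq:iteration} always exceeds $-1$, and it has
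\[
\bar q=\frac{5\bar\tau}{9}\Big(1+\frac{e^\eta-1}{\alpha}\Big)
\]
in place of $q$, both in the hypothesis and in (ii). Since $\eta/3<e^\eta-1$, we have $q<\bar q$. Its hypotheses therefore imply ours, and our conclusions imply its conclusions. For example, with $\bar\tau=1$ and the default $\eta=0.2$, the condition $\bar q<1$ requires $\alpha>0.276\ldots$, while $q<1$ requires only $\alpha>1/12$.

The fixed-point property noted in~\cite{ksil} follows too. On $U_\mu$ the labels are constant and $b_i\ge3r$ (Eq.~\ref{eq:margin}), so $H$ is continuous there. Passing to the limit in Eq.~\ref{eq:iteration} gives $\mu_\infty=H(\mu_\infty,\tau_\infty)$.

\subsection{Comparison with earlier arguments}\label{subsec:comparison}

To pass from weights to centroids, the proof in~\cite{ksil} takes five steps:
\begin{enumerate}
\item compute the Jacobian of softmax;
\item bound its $\ell_\infty\to\ell_1$ norm by maximizing a convex function over a cube;
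\item integrate this bound along a segment;
\item deduce two Lipschitz estimates for $H$, one in $\mu$ and one in $\tau$;
\item combine them through the intermediate point $H(\mu_{t-1},\tau_{t+1})$.
\end{enumerate}
The argument of~\cite{kang} shortens step~2 and leaves the rest. The nonlinear bounds of~\cite{cohen,wu} replace steps 1--3 by an extremal problem, and their output must still be transferred to the centroids.

Here the five steps are replaced by one scalar identity (Eq.~\ref{eq:tanh}) and one comparison of weights (Eq.~\ref{eq:weights}). There is no matrix, integral or extremal problem. The only calculus used is that $\tanh$ has slope at most $1$ and that $\log$ has slope at least $1/\bar\tau$ on $(0,\bar\tau]$.

\section{Conclusion}

Local convergence of \textsc{K-Sil} comes down to two facts. A centroid step of size $d_t$ changes each log-weight by at most $q\,d_t/r$, up to a common shift. A change of at most $\delta$ in the log-weights moves each centroid by at most $r\delta$. The second fact uses only positivity, so it applies to any reweighting rule. Like the original theorem, the result is local and says nothing about overlapping clusters or large temperatures.

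\appendix

\section{Theoretical results}\label{app:theory}

\noindent\textbf{Proof of L.1 (Movement of a weighted mean).}

\begin{proof}
Translate the center of the ball to the origin. We may assume $m'\ne m$. Let $v$ be the unit vector along $m'-m$, and put
\[
y_i=\langle v,x_i\rangle\in[-r,r],\qquad
P=\sum_iw_i(r+y_i),\qquad
N=\sum_iw_i(r-y_i).
\]
All terms are nonnegative. The $y_i$ are not all equal, because $\langle v,m'-m\rangle\ne0$, so $P,N>0$. Then
\begin{equation}\label{eq:tanh}
\langle v,m\rangle=r\,\frac{P-N}{P+N}=r\tanh\frac{\log P-\log N}{2}.
\end{equation}
Replacing $w$ by $w'$ multiplies each term, and hence each of $P$ and $N$, by a factor in $[e^{-\delta},e^{\delta}]$. The argument of $\tanh$ thus moves by at most $\delta$. Since $\tanh$ is $1$-Lipschitz, $\|m'-m\|=\langle v,m'\rangle-\langle v,m\rangle\le r\delta$.
\end{proof}

\medskip
\noindent\textbf{Proof of Theorem 1 (Local convergence).}

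\begin{proof}
(i) For $\mu\in U_\mu$, $i\in C_j$ and $\ell\ne j$, A.1 and the triangle inequality give
\begin{equation}\label{eq:margin}
\|x_i-\mu_j\|\le2r,\qquad \|x_i-\mu_\ell\|\ge5r-r-r=3r.
\end{equation}
Hence $c(\mu)=c_\star$ and $s_i(\mu)\in[\frac13,1]$. As a weighted mean of the points of $C_j$, the new centroid $H_j(\mu,\tau)$ lies within $r$ of $\mu_{\star,j}$. Induction on $t$ proves (i).

\smallskip
\noindent
(ii) Fix $t\ge1$. Write $a_i,b_i,s_i$ for the values at $\mu_{t-1}$, and $a_i',b_i',s_i'$ for those at $\mu_t$. The labels agree, so $|a_i'-a_i|\le d_t$ and $|b_i'-b_i|\le d_t$. By Eq.~\ref{eq:margin},
\begin{equation}\label{eq:scores}
|s_i'-s_i|=\frac{\big|a_i-a_i'+(a_i/b_i)(b_i'-b_i)\big|}{b_i'}
\le\frac{d_t+\frac23d_t}{3r}=\frac{5d_t}{9r}=:\sigma_t.
\end{equation}
Averaging gives $|S_t-S_{t-1}|\le\sigma_t$. Truncation at $-1$ cannot increase an absolute value, so A.2 gives $|R_t|\le\sigma_t/\alpha$. By (i), $\tau_t\in I_{t-1}=I_t$, so the clipped value $\tau_{t+1}$ lies between $\tau_t$ and $\tau_te^{\eta R_t}$. Since $\tau_t,\tau_{t+1}\in(0,\bar\tau]$,
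\begin{equation}\label{eq:temperature}
|\tau_{t+1}-\tau_t|\le\bar\tau\,|\log\tau_{t+1}-\log\tau_t|
\le\frac{\bar\tau\eta\,\sigma_t}{\alpha}.
\end{equation}
A common factor in the weights does not affect a mean. Thus $\mu_{t,j}$ and $\mu_{t+1,j}$ are the means of the points of $C_j$ under $w_i=e^{\tau_t(s_i-2/3)}$ and $w_i'=e^{\tau_{t+1}(s_i'-2/3)}$, respectively. Using $|s_i-\frac23|\le\frac13$,
\begin{equation}\label{eq:weights}
\Big|\log\frac{w_i'}{w_i}\Big|
=\big|\tau_{t+1}(s_i'-s_i)+(\tau_{t+1}-\tau_t)(s_i-\tfrac23)\big|
\le\bar\tau\sigma_t\Big(1+\frac{\eta}{3\alpha}\Big)=\frac{q\,d_t}{r}.
\end{equation}
Applying L.1 to each cluster gives $d_{t+1}\le q\,d_t$.

\smallskip
\noindent
(iii) By (ii) and Eq.~\ref{eq:temperature}, the increments of $\mu_t$ and of $\tau_t$ are $O(q^t)$. Both sequences therefore converge, with limits in the closed sets $U_\mu$ and $[\tau_{\min},\bar\tau]$. On $U_\mu$ the labels are constant and $b_i\ge3r$, so $S$ is continuous there and $S_t\to S(\mu_\infty)$.
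\end{proof}

\end{document}
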